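# Balanced Reward Matching: Preserving Optimality for Agents That Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Reward Matching (GRM) turns an intrinsic motivation (IM) signal into a shaping reward that leaves the optimal policies of an episodic environment unchanged. That guarantee concerns values conditioned on the whole history. It does not cover an agent that, like Q-learning, bootstraps from values attached to states. We show that every nontrivial matching function can make Q-learning converge to a suboptimal policy, and we determine exactly when this is possible in deterministic layered environments. We then strengthen the GRM theorem. *Balanced Reward Matching* (BRM) is an online, model-free correction that can be applied to any GRM reward. It preserves the optimal policies, in continuing as well as episodic environments, and it also makes Q-learning find them almost surely. Under standard step sizes and exploration, it alters the signal asymptotically no more than any competing correction under which Q-learning converges at a prescribed rate. That rate may be arbitrarily slow, and we prove that no online method can dispense with it.

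## 1. Introduction

Intrinsic rewards help reinforcement learning agents explore, but an agent may end up pursuing them in place of its task (Burda et al., 2019). Forbes et al. (2024b) address this by treating each intrinsic reward as a loan, repaid with interest before the episode ends. Their main theorem states that every such repayment scheme, which they call a GRM reward, preserves the set of optimal policies.

The proof conditions on the history, which determines the outstanding debt. A table of state–action values does not record that debt. If two routes meet at a state, the table credits each route with its own loan and charges both the *average* repayment. The route that borrowed more then looks better, however long training lasts. So the theorem does not imply that tabular Q-learning, one of the two algorithms with which GRM was tested, learns an optimal policy.

We prove a version of the theorem that does have this conclusion. Our contributions are:

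1. **An exact account of when shaping is safe for Q-learning.** Theorem 1 gives a condition on the shaping reward that is sufficient and, for standard step sizes and exploration, necessary. Theorem 2 identifies the GRM rewards that meet it in deterministic layered environments. The only matching function that always meets it is the one that cancels the IM immediately.

2. **A conversion that preserves both the optimal policies and the learned ones, with asymptotically minimal change to the signal.** This is our main result, Theorem 3. It needs no model, critic or stationarity of the IM, and it does not anneal the shaping away. Theorem 4 extends the learning guarantee to traces and function approximation.

3. **A matching limitation.** Minimality in Theorem 3 holds against competitors that converge at a rate fixed in advance. Theorem 5 shows that no online conversion is minimal against all convergent competitors.

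## 2. Related Work

We first review guarantees for reward shaping, and then the work on learning dynamics that our proofs draw on.

### 2.1 Optimality-Preserving Reward Shaping

Ng et al. (1999) showed that adding $\gamma\Phi(s')-\Phi(s)$ to the reward preserves optimal policies. For tabular learners this amounts to a change of initialization (Wiewiora, 2003), so convergence is preserved too. Devlin and Kudenko (2012) allowed the potential to vary with time, which breaks that equivalence, and Grześ (2017) treated the ends of episodes.

Forbes et al. (2024a) introduced Potential-Based Intrinsic Motivation (PBIM), which repays all intrinsic reward at the last step. Forbes et al. (2024b) generalized it to

$$G_t=F_t-\sum_{i\le t}\gamma^{i-t}F_i\,m_{t,i}.\tag{1}$$

Here $F$ is an IM that does not depend on the future, and the sum is over the current episode. The *matching function* $m_{t,i}\in[0,1]$ is the share of $F_i$ repaid at step $t$, and the shares of each $F_i$ sum to one by the end of the episode.

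Three other approaches are close to ours. PIES (Behboudian et al., 2022) protects the learner by reducing the weight of the shaping to zero. ADOPS (Forbes et al., 2025) needs neither episodes nor independence of the future, but its proof uses exact value functions and assumes that training settles on a stable policy. Lidayan et al. (2025) show that potentials over histories are necessary and sufficient for preserving Bayes-optimal algorithms, and that bounded monotone potentials eventually preserve approximate optimality. Their results concern maximizers of the shaped return and do not describe the iterates of a learner. The survey of Bahrpeyma (2026) notes that existing theory offers limited guidance on how evolving shaping signals interact with bootstrapping.

### 2.2 Bootstrapping From Non-Markovian Signals

On non-Markovian data, Q-learning is known to solve an averaged problem that depends on the behavior policy (Singh et al., 1994). Han et al. (2022) exhibit the resulting "fixed point bias" for delayed rewards, and remove it by giving the critic part of the history. The same phenomenon underlies Theorem 2. Our remedy changes the reward and leaves the learner's representation alone.

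Theorem 1 adapts the noise condition of Kushner and Clark (1978), whose necessity was studied by Wang et al. (1996), to the contraction argument for Q-learning (Tsitsiklis, 1994). BRM combines the drift-plus-penalty principle (Neely, 2010) with online gradient descent and its dynamic regret bound (Zinkevich, 2003). The contrast between Theorems 3 and 5 parallels one in constrained online learning, where competitors feasible over windows can be matched (Liakopoulos et al., 2019) and those feasible only on average cannot (Mannor et al., 2009).

## 3. Extending Optimality Preservation From Environments to Learners

The environment is a finite MDP with state set $S$, bounded rewards and discount $\gamma\in(0,1]$. We number steps $t=1,2,\dots$ across episodes. At step $t$ the agent is in state $s_t$, draws $a_t$ from a distribution $\pi_t$, and receives the extrinsic reward $R_t$. Write $x_t=(s_t,a_t)$. If the step ends an episode, then $\gamma_t=0$ and $s_{t+1}$ is a new start state. Otherwise $\gamma_t=\gamma$.

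The environment is *layered* if its states lie in layers $0,\dots,N-1$ and each step either ends the episode or advances one layer. Any environment with a time limit becomes layered when the step counter is added to the state. We require that $\gamma<1$ or that the environment be layered. The optimal extrinsic values are $Q^*$ and $V^*$.

Let $\mathcal F_t$ contain everything determined before $a_t$ is drawn. A *potential* is a uniformly bounded sequence $\Psi_t$ with $\Psi_t$ being $\mathcal F_t$-measurable. Its shaping reward is $\gamma_t\Psi_{t+1}-\Psi_t$. Substitution shows that Equation 1 is the shaping reward of the *debt*

$$\Phi_t=\sum_{i<t}\gamma^{i-t}F_i\Big(1-\sum_{j=i}^{t-1}m_{j,i}\Big),$$

where $i$ again ranges over the current episode. This equals the potential used by Forbes et al. (2024b). We take $F_t$ and $m_{t,i}$ to be known by the end of step $t$, and we fix any $B$ with $|\Phi_t|\le B$. Such a bound exists when the IM and the repayment delays are bounded.

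Given a shaping reward $G_t$, Q-learning starts from a fixed table and performs the update

$$Q_{t+1}=Q_t+d_t\big(R_t+G_t+\gamma_t\max_aQ_t(s_{t+1},a)-Q_t(x_t)\big),\qquad d_t=\alpha_t\mathbf 1_{x_t}.\tag{2}$$

Here $\mathbf 1_x$ is a unit vector, and $\alpha_t=\alpha_t(x_t)$ is read from a table of step sizes in $[0,1]$.

**Assumption 1.** *The distribution $\pi_t$ and the table $\alpha_t(\cdot)$ may depend on the past in any way, but are fixed before the shaping reward for step $t-1$ is computed. Almost surely, $\sum_t\alpha_t^2<\infty$ and $\sum_{t:\,x_t=x}\alpha_t=\infty$ for every pair $x$.*

The conditions on the sums are the usual ones for unshaped Q-learning. The order of events is that of SARSA, and it permits $\epsilon$-greedy behavior with respect to the latest available table.

### 3.1 An Exact Condition for Safety

We divide time into *epochs* $E_k=\{t_k,\dots,t_{k+1}-1\}$, with $t_1=1$. An epoch ends as soon as, for every pair, the step sizes applied to that pair during the epoch sum to at least one. Let $\tau_k=|E_k|$ and $\bar\tau_k=\max_{j\le k}\tau_j$, with $\bar\tau_0=1$.

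Shaping may harmlessly shift all values at a state by the same amount. We therefore allow *offsets* $v_k:S\to\mathbb R$, which we regard as constant in the action when adding them to a table. With $\|\cdot\|$ the Euclidean norm, put

$$\mathrm{err}_k=\|v_{k+1}-v_k\|+\max_{t_k\le t\le t_{k+1}}\|Q_t+v_k-Q^*\|.$$

A shaping reward, or its potential, is **safe** on a run if $\mathrm{err}_k\to0$ for some offsets. In that case every difference $Q_t(s,a)-Q_t(s,a')$ converges to $Q^*(s,a)-Q^*(s,a')$. In particular, after finitely many steps every greedy action is optimal.

Some statements need control of the epochs. Fix $\omega\in(1/2,1)$, and call a run *regular* if there is a finite $K$, possibly depending on the run, such that

$$\max_x\alpha_t(x)\le Kt^{-\omega}\quad\text{and}\quad\tau_k\le Kt_k^{\omega}\qquad\text{for all }t,k.$$

On such a run the step sizes in an epoch sum to between $1$ and $K^2$. Hence $\tau_k\ge t_k^\omega/K$, and

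$$t_{k+1}/t_k\to1,\qquad\tau_k\asymp\bar\tau_k\asymp\bar\tau_{k-1}\asymp t_k^\omega,\qquad k=O(t_k^{1-\omega}).\tag{3}$$

For example, suppose the step size is $t^{-\omega}$ or $(1+\text{visit count})^{-\omega}$, and that from any history each pair is tried within a fixed number of steps with probability bounded below. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, each pair then fills a fixed fraction of every stretch of at least $t^\omega$ steps beginning at a late time $t$. Such runs are therefore almost surely regular. Throughout, constants in $O(\cdot)$ may depend on the run.

**Lemma 1.** *Let $W_t$ be $\mathcal F_{t+1}$-measurable vectors with $\|W_t\|\le C\alpha_t$, and let $X_t=W_t-\mathbb E[W_t\mid\mathcal F_t]$. Almost surely, $\sum_tX_t$ converges, and if the run is regular then $\max_{n\in E_k}\|\sum_{t=t_k}^nX_t\|=O(k^{-1/4})$.*

*Proof.* Since $\alpha_t\le1$ and $\sum\alpha_t^2<\infty$, the conditional Borel–Cantelli lemma gives $\sum\mathbb E[\alpha_t^2\mid\mathcal F_t]<\infty$. The martingale $\sum X_t$ thus has summable conditional variances, and so converges.

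For the rate, fix an integer $K$, and replace $X_t$ by zero whenever $\max_x\alpha_t(x)>Kt^{-\omega}$. The modified terms are martingale differences of norm at most $2CKt^{-\omega}$. Consider partial sums that begin at $j$ and have at most $Kj^\omega$ terms. By the maximal Azuma–Hoeffding inequality in each coordinate, one of them exceeds $j^{-\omega/4}$ in norm with probability $O(\exp(-cj^{\omega/2}))$, for some $c>0$. Almost surely this happens for only finitely many $j$, for every $K$. Finally, $t_k^{-\omega/4}=O(k^{-1/4})$ by Equation 3 and $\omega>1/2$. ∎

For $t\in E_k$, let $\hat G_t=G_t-\gamma_tv_k(s_{t+1})+v_k(s_t)$ be the part of the shaping reward that the offset does not explain. We measure what this part writes into the table by

$$\varepsilon_k=\|v_{k+1}-v_k\|+\max_{n\in E_k}\Big\|\sum_{t=t_k}^nd_t\hat G_t\Big\|.$$

**Theorem 1 (Exact Condition for Safety).** *Almost surely, the following hold for all shaping rewards and all offsets.*

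*(a) If $\varepsilon_k\to0$, then $\mathrm{err}_k\to0$.*

*(b) On a regular run, $\varepsilon_k=O(\mathrm{err}_k+k^{-1/4})$. Also, $\varepsilon_k=O(k^{-1/4})$ implies $\mathrm{err}_k=O(k^{-1/4})$.*

*Proof.* If $\gamma<1$, put $w\equiv1$ and $\kappa=\gamma$. Otherwise put $w(s)=N-\mathrm{layer}(s)$ and $\kappa=1-1/N$. In both cases $\gamma_tw(s_{t+1})\le\kappa w(s_t)$. Let $\|Q\|_w=\max_{s,a}|Q(s,a)|/w(s)$.

Fix $k$, and write $D_t=Q_t+v_k-Q^*$ for $t_k\le t\le t_{k+1}$. Equation 2 becomes

$$D_{t+1}=D_t+d_t\big(c_t-D_t(x_t)+\xi_t+\hat G_t\big),\tag{4}$$

where

$$\xi_t=R_t+\gamma_tV^*(s_{t+1})-Q^*(x_t),\qquad c_t=\gamma_t\big(\max_a(Q_t+v_k)(s_{t+1},a)-V^*(s_{t+1})\big).$$

We have $|c_t|\le\kappa w(s_t)\|D_t\|_w$. The term $\xi_t$ is bounded and has mean zero given $\mathcal F_t$ and $a_t$, so Lemma 1 applies to $X_t=d_t\xi_t$. The rest of the proof is deterministic.

Put $Y_t=\sum_{i=t_k}^{t-1}d_i(\xi_i+\hat G_i)$ and $H_t=D_t-Y_t$. Let $y_k=\max_{t_k\le t\le t_{k+1}}\|Y_t\|_w$ and $h_k=\|D_{t_k}\|_w$. Step $t$ changes only the coordinate $x_t$ of $H$, and

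$$H_{t+1}(x_t)=(1-\alpha_t)H_t(x_t)+\alpha_t\big(c_t-Y_t(x_t)\big).$$

The target $c_t-Y_t(x_t)$ has size at most $w(s_t)(\kappa\|H_t\|_w+2y_k)$. By induction, $\|H_t\|_w\le h_k+2y_k/(1-\kappa)$ throughout the epoch. Every target therefore has size at most $w(s_t)\big(\kappa h_k+2y_k/(1-\kappa)\big)$.

At the end of the epoch, each coordinate of $H$ is a convex combination of its initial value and its targets. The initial value has weight $\prod(1-\alpha_t)\le\exp(-1)<1/2$. It follows that

$$h_{k+1}\le\frac{1+\kappa}{2}h_k+\frac{3y_k}{1-\kappa}+\|v_{k+1}-v_k\|_w,\qquad\max_t\|D_t\|_w\le h_k+\frac{3y_k}{1-\kappa}.$$

By Lemma 1, $y_k\le\varepsilon_k+o(1)$, and the $o(1)$ is $O(k^{-1/4})$ on a regular run. This proves (a) and the second claim of (b).

For the first claim of (b), sum Equation 4 from $t_k$ to $n$ and solve for $\sum d_t\hat G_t$. The terms involving $D$ and $c$ total $O(\mathrm{err}_k)$, because the step sizes sum to at most $K^2$. The terms involving $\xi$ total $O(k^{-1/4})$. ∎

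GRM makes the shaping cancel along each trajectory. Theorem 1 asks that it cancel, up to offsets, at each entry of the table. We next see how far apart these requirements are.

### 3.2 When GRM Alone Is Safe

In this subsection the environment is deterministic and layered. Layer $0$ consists of a single start state, from which all states are reachable. We view state–action pairs as edges. The debt $\Phi$ is a fixed function of the path taken so far in the episode, $\alpha_t=t^{-\omega}$, and the agent follows a fixed Markov policy $\mu$ that gives every action positive probability.

For a state $s$ other than the start, let $\mathrm{dom}(s)$ be its *immediate dominator*: the last state before $s$ that lies on every path from the start to $s$.

**Theorem 2 (Scope of GRM).**

*(a) Suppose that at each state the expected debt on arrival, under $\mu$, is the same for every incoming edge. Then $\Phi$ is almost surely safe. Otherwise it is almost surely unsafe, and there is an extrinsic reward with positive optimal return for which the greedy policy eventually earns zero.*

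*(b) The condition in (a) holds for every $\mu$ if and only if the debt at each state $s$ depends only on the part of the path up to $\mathrm{dom}(s)$.*

*Proof.* (a) Let $\varphi(s)$ be the expected debt at $s$, given that $s$ is visited. For an edge $x=(s,a)$ into $s'$, let $\varphi(x)$ be the expected debt at $s'$, given that $x$ is used. Since $\mu$ is Markov, the mean shaping reward on $x$ is $\bar G(x)=\gamma\varphi(x)-\varphi(s)$. Here and below, the first term is omitted for an edge that ends the episode.

An episode uses $x$ at most once, with a step size known when the episode begins. The contributions of successive episodes to $\sum_td_t(G_t-\bar G(x_t))$ are therefore martingale differences with square-summable bounds, and the series converges. We apply Theorem 1(a) with extrinsic reward $R+\bar G$, shaping reward $G-\bar G$ and zero offsets. It shows that $Q_t$ converges to the optimal table $\bar Q$ for $R+\bar G$.

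So $\Phi$ is safe exactly when $\bar Q=Q^*-v$ for a state function $v$. By the Bellman equations, this is equivalent to

$$\bar G(x)=\gamma v(s')-v(s)\quad\text{for every edge }x.\tag{5}$$

If the condition in (a) holds, then $\varphi(x)=\varphi(s')$, and $v=\varphi$ satisfies Equation 5. Conversely, assume Equation 5, and suppose that $\varphi-v$ equals a constant $c$ on some layer, as it does on layer $0$. Every edge $x$ into a state $s'$ of the next layer then has $\varphi(x)=v(s')+c/\gamma$. So the condition holds at $s'$, and $\varphi-v$ is constant on the next layer. Induction gives the condition everywhere.

If the condition fails, take $R=0$. Since Equation 5 has no solution, $\bar Q$ is not a function of the state alone, and some action $a$ is not greedy at some state $s$. Give $(s,a)$ a positive extrinsic reward small enough that this remains true. The optimal return is now positive, and the greedy policy eventually avoids the only rewarded edge.

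(b) Given a visit to $\mathrm{dom}(s)$, the earlier and later parts of the path are independent. A debt that depends only on the earlier part thus has the same conditional mean for every edge into $s$.

For the converse, call two paths ending at $s$ *neighbors* if they are equal, or if they agree up to some state, leave it by different edges, and share no further state before $s$. Take distinct neighbors that begin at the start state. Let $\mu_0$ be a Markov policy that follows each with probability $1/2$. Their last edges differ, and under $\mu_0$ the values of $\varphi$ on these two edges are the debts of the two paths. These values are continuous at $\mu_0$. Letting $\mu\to\mu_0$ shows that neighbors have equal debts.

It remains to connect any two paths from $o=\mathrm{dom}(s)$ to $s$ by a chain of neighbors, since we may then prefix any path from the start to $o$. If $o$ is in the layer just before $s$, any two such paths are neighbors. Otherwise no single state separates $o$ from $s$, so Menger's theorem gives internally disjoint paths $P_1,P_2$ from $o$ to $s$. These are neighbors.

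For any other path $P$, let $\ell(P)$ be the earliest layer from which it coincides with $P_1$ or $P_2$, say with $P_1$. Let $y$ be the last state of $P$ before $s$ that lies on $P_2$. It exists because $o$ is such a state. It lies before layer $\ell(P)$ because the interior of $P_1$ avoids $P_2$. Following $P$ to $y$ and then following $P_2$ gives a neighbor of $P$ with smaller $\ell$. Repeating this step reaches $P_1$ or $P_2$. ∎

**Corollary 2.1.** *Unless $m_{i,i}=1$ for every $i$, there is a deterministic environment with a Markovian IM in which Q-learning with the GRM reward converges to a suboptimal policy.*

*Proof.* If $m_{i,i}<1$, step $i$ is not the last. Take a chain with two parallel edges at step $i$, and let $F$ equal $1$ on one of them and $0$ elsewhere. The debts on arrival at the next state are $(1-m_{i,i})/\gamma$ and $0$. ∎

The remaining matching function gives $G\equiv0$. A better choice of matching function therefore cannot close the gap.

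## 4. Balanced Reward Matching: Converting GRM Rewards to a Safe Form

We replace the debt $\Phi_t$ by a nearby potential $\Psi_t$, and give the agent the shaping reward

$$G'_t=\gamma_t\Psi_{t+1}-\Psi_t.$$

The shaping return from step $t$ changes from $-\Phi_t$ to $-\Psi_t$, so we measure the alteration by $(\Phi_t-\Psi_t)^2$.

### 4.1 Introducing the Ledger

The potential $\Psi_t$ enters two updates. It is added in the direction $\gamma_{t-1}d_{t-1}$ and subtracted in the direction $d_t$. The second direction is unknown when $\Psi_t$ is chosen, but its mean is known. Define

$$p_t=\mathbb E[d_t\mid\mathcal F_t]=\sum_a\pi_t(a)\,\alpha_t(s_t,a)\,\mathbf 1_{(s_t,a)},\qquad u_t=\gamma_{t-1}d_{t-1}-p_t,$$

with $d_0=0$. For any potential and any offsets, write $e_t=\Psi_t-v_k(s_t)$ for $t\in E_k$. Summation by parts gives, for $n\in E_k$,

$$\sum_{t=t_k}^nd_t\hat G_t=\sum_{t=t_k}^ne_tu_t+\sum_{t=t_k}^ne_t(p_t-d_t)+\gamma_nd_n\big(\Psi_{n+1}-v_k(s_{n+1})\big)-\gamma_{t_k-1}d_{t_k-1}e_{t_k}.\tag{6}$$

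The second sum on the right is noise, and the last two terms are of the order of one step size. What must be controlled is the *ledger* $z_n=\sum_{t=t_k}^ne_tu_t$.

BRM takes as parameters the bound $B$ and a positive non-increasing sequence $r_k\to0$ with $k^{-1/4}=O(r_k)$. Set

$$\lambda_k=\sqrt{r_k}/\bar\tau_{k-1},\qquad\beta_k=\sqrt{r_k}/\bar\tau_k,\qquad\delta_k=r_k^{1/8},\qquad v_1=0.$$

The ledger is reset to zero at the start of each epoch. At step $t\in E_k$, with current ledger $z$, BRM computes

$$e_t=\operatorname*{argmin}_{|e|\le2B,\ \|z+eu_t\|\le\delta_k}\ \lambda_k\big(v_k(s_t)+e-\Phi_t\big)^2+\|z+eu_t\|^2,\tag{7}$$

and sets $\Psi_t=v_k(s_t)+e_t$ and $z_t=z+e_tu_t$. At the end of the epoch it sets

$$v_{k+1}=\Pi(v_k+\beta_kg_k),\qquad g_k=\sum_{t\in E_k}(\Phi_t-\Psi_t)\mathbf 1_{s_t},\tag{8}$$

where $\Pi$ clips each coordinate to $[-B,B]$.

Equation 7 minimizes a strictly convex quadratic over an interval that contains $0$. It is therefore well defined and solvable in closed form. Since $u_t$ is sparse, the amortized cost per step is proportional to the number of actions.

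### 4.2 BRM Preserves Both Optimal and Learned Policies

Safety alone could be obtained by discarding the IM. To compare BRM with the alternatives, call any potential $\Psi^\circ$ with $|\Psi^\circ_t|\le B$ a *competitor*. A competitor may be designed with full knowledge of the environment and the IM. It is *$r$-safe* on a run if Q-learning on the same transitions and step sizes, with the shaping reward of $\Psi^\circ$, has $\mathrm{err}_k=O(r_k)$ for some offsets with values in $[-B,B]$.

Every sequence tending to zero is dominated by an admissible $r$. For instance, $r_k=1/\log(k+1)$ covers convergence at every polynomial rate.

**Theorem 3 (Main Theorem).** *Let $\Phi$ be the debt of any GRM reward, or any other potential, with $|\Phi_t|\le B$. Under Assumption 1, BRM has the following properties.*

*(a) It leaves the set of optimal policies unchanged, whether or not episodes end.*

*(b) It is almost surely safe. In particular, the greedy policy of Q-learning is optimal after finitely many steps.*

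*(c) Fix a competitor $\Psi^\circ$. Almost surely, if the run is regular and $\Psi^\circ$ is $r$-safe on it, then*

$$\sum_{t\le T}(\Phi_t-\Psi_t)^2+\sum_{t\le T}(\Psi_t-\Psi^\circ_t)^2\le\sum_{t\le T}(\Phi_t-\Psi^\circ_t)^2+o(T).\tag{9}$$

*Proof.* (a) We have $|\Psi_t|\le3B$, so the discounted shaping return from step $t$ telescopes to $-\Psi_t$ on every trajectory. If the episode never ends, this uses $\gamma<1$. The identity holds whichever actions are taken from step $t$ onward, and $\Psi_t$ is fixed before $a_t$. At every history, therefore, the values of all actions and all continuation policies are shifted by the same amount. This is the boundary condition of Forbes et al. (2024b).

(b) In Equation 6, the first sum on the right has norm at most $\delta_k$, by Equation 7. The second is a late segment of a series that converges by Lemma 1, since $e_t$ is bounded and $\mathcal F_t$-measurable. The last two terms vanish because $\alpha_t\to0$. Also $\|g_k\|\le4B\tau_k$, so $\|v_{k+1}-v_k\|\le4B\sqrt{r_k}$. Hence $\varepsilon_k\to0$, and Theorem 1(a) applies.

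(c) Let $v^\circ_k$ be the competitor's offsets. For $t\in E_k$, put $e^\circ_t=\Psi^\circ_t-v^\circ_k(s_t)$ and $z^\circ_t=\sum_{i=t_k}^te^\circ_iu_i$. Expanding the square shows that Equation 9 is equivalent to

$$\sum_{t\le T}(\Phi_t-\Psi_t)(\Psi_t-\Psi^\circ_t)\ge-o(T).\tag{10}$$

The terms are bounded. We may thus ignore finitely many epochs, and also the last incomplete one, which has length $O(T^\omega)$. A complete epoch contributes

$$\sum_{t\in E_k}(\Phi_t-\Psi_t)(e_t-e^\circ_t)-\langle g_k,v^\circ_k-v_k\rangle.\tag{11}$$

*Step 1: the cap $\delta_k$ is eventually inactive.* Let $e$ minimize the objective of Equation 7 subject only to $|e|\le2B$. Comparing it with $0$ gives

$$\|z+eu_t\|^2\le\|z\|^2+4B^2\lambda_k.$$

By Equation 3, $4B^2\lambda_k\tau_k=O(r_k^{1/2})$, which is less than $\delta_k^2=r_k^{1/4}$ for large $k$. By induction through such an epoch, this minimizer always satisfies the cap, and so equals $e_t$.

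*Step 2: the competitor's ledger is small.* Apply Equation 6 to $\Psi^\circ$ and $v^\circ_k$. Its left side is $O(r_k)$ by Theorem 1(b). The second sum on its right side equals

$$\sum_t\Psi^\circ_t(p_t-d_t)-\sum_{s\in S}v^\circ_k(s)\sum_t1[s_t=s](p_t-d_t).$$

Lemma 1 bounds each of these $|S|+1$ sums over $t$ by $O(k^{-1/4})$, even if the offsets were chosen in hindsight. The last two terms of Equation 6 are $O(t_k^{-\omega})=O(r_k)$. So $\|z^\circ_t\|=O(r_k)$ on $E_k$.

*Step 3: the first term of Equation 11.* Let $k$ be large enough for Step 1. Since $|e^\circ_t|\le2B$, first-order optimality of $e_t$ gives

$$\lambda_k(\Phi_t-\Psi_t)(e_t-e^\circ_t)\ge\langle z_t,u_t\rangle(e_t-e^\circ_t).$$

Put $q_t=z_t-z^\circ_t$, and read $q_{t_k-1}$ as $0$. Then $q_t-q_{t-1}=(e_t-e^\circ_t)u_t$, so the right side equals

$$\langle q_t,q_t-q_{t-1}\rangle+\langle z^\circ_t,u_t\rangle(e_t-e^\circ_t).$$

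The first term is at least $\frac12(\|q_t\|^2-\|q_{t-1}\|^2)$, so its sum over the epoch is nonnegative. The second is $O(r_kt_k^{-\omega})$, by Step 2 and $\|u_t\|=O(t_k^{-\omega})$. Dividing by $\lambda_k\asymp\sqrt{r_k}\,t_k^{-\omega}$ yields

$$\sum_{t\in E_k}(\Phi_t-\Psi_t)(e_t-e^\circ_t)\ge-O(\sqrt{r_k}\,\tau_k).$$

*Step 4: the second term of Equation 11.* Projection onto $[-B,B]^S$ does not increase the distance to $v^\circ_k$. Equation 8 therefore gives

$$\langle g_k,v^\circ_k-v_k\rangle\le\frac{\|v_k-v^\circ_k\|^2-\|v_{k+1}-v^\circ_k\|^2}{2\beta_k}+\frac{\beta_k}{2}\|g_k\|^2.$$

The offsets are bounded and $\|v^\circ_{k+1}-v^\circ_k\|=O(r_k)$, so

$$\|v_{k+1}-v^\circ_k\|^2\ge\|v_{k+1}-v^\circ_{k+1}\|^2-O(r_k).$$

Since $\beta_k$ is non-increasing, summing over the first $n$ epochs gives

$$\sum_{k\le n}\langle g_k,v^\circ_k-v_k\rangle\le\frac{2B^2|S|}{\beta_n}+\sum_{k\le n}O\Big(\frac{r_k}{\beta_k}+\beta_k\tau_k^2\Big)=O(t_n^\omega n^{1/8})+\sum_{k\le n}O(\sqrt{r_k}\,\tau_k).$$

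Let $n$ be the number of epochs completed by time $T$. Then $t_n^\omega n^{1/8}=O(T^{\omega+(1-\omega)/8})=o(T)$. Also $\sum_{k\le n}\sqrt{r_k}\,\tau_k=o(T)$, because $r_k\to0$ and $\sum_{k\le n}\tau_k\le T$. Steps 3 and 4 now give Equation 10. ∎

If no bound on the debt is known, we can truncate it to $[-B,B]$ first. Parts (a) and (b) then hold for every GRM reward, and (c) refers to the truncated debt.

Taking $\Psi^\circ=\Phi$ in Equation 9 shows that BRM intervenes only when it has to.

**Corollary 3.1.** *Almost surely, if the run is regular and the GRM reward is already $r$-safe on it, then $\frac1T\sum_{t\le T}(\Phi_t-\Psi_t)^2\to0$, and hence $\frac1T\sum_{t\le T}(G_t-G'_t)^2\to0$.*

### 4.3 Traces and Function Approximation

Equation 6 uses only the fact that the reward enters the update linearly. Consider, then, any learner with a finite-dimensional parameter and update

$$\theta_{t+1}=\theta_t+\alpha_t\big(f(\theta_t)+\zeta_t\big)+d_tG'_t,$$

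where $f$ is the mean unshaped update and $\zeta_t$ is its noise. For TD($\lambda$), SARSA($\lambda$) and online semi-gradient Q-learning, $d_t$ is the step size times the trace or gradient.

We make three assumptions in place of Assumption 1.

- The $\alpha_t\in(0,1]$ are deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.
- The vector $d_t$ is known once $a_t$ is drawn, and $\|d_t\|\le C\alpha_t$.
- A forecast $p_t$ is available before $\Psi_t$ is chosen, with $\sum\|p_t-\mathbb E[d_t\mid\mathcal F_t]\|<\infty$ almost surely. For linear features the forecast can be exact.

We run BRM with all offsets held at zero, and end each epoch once its step sizes sum to at least one. A sequence $U_t$ satisfies the *Kushner–Clark condition* if, for every $L$,

$$\sup\Big\{\Big\|\sum_{t=i}^jU_t\Big\|:\ \sum_{t=i}^j\alpha_t\le L\Big\}\to0\qquad\text{as }i\to\infty.$$

**Theorem 4 (BRM Preserves the Mean Dynamics).** *Almost surely, $d_tG'_t$ satisfies the Kushner–Clark condition. Suppose also that $\alpha_t\zeta_t$ satisfies it, that $f$ is Lipschitz, and that the iterates are bounded. Then their limit set is internally chain transitive for the unshaped equation $\dot\theta=f(\theta)$. In particular, if that equation has a globally asymptotically stable equilibrium, the iterates converge to it.*

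*Proof.* With zero offsets, the identity in Equation 6 holds on any interval of steps. An interval whose step sizes sum to at most $L$ meets at most $L+2$ epochs. Its intersection with $E_k$ contributes at most $2\delta_k$ in norm to $\sum e_tu_t$. The series $\sum e_t(p_t-d_t)$ converges, by the convergence part of Lemma 1 and the assumption on $p_t$. The boundary terms vanish. This proves the first claim.

For the second, we use Benaïm (1999, Proposition 4.1 and Theorem 5.7): bounded iterates of $\theta_{t+1}=\theta_t+\alpha_tf(\theta_t)+U_t$, with $f$ Lipschitz and $U_t$ satisfying the Kushner–Clark condition, have an internally chain transitive limit set. Take $U_t=\alpha_t\zeta_t+d_tG'_t$. ∎

This proof does not require the agent's observations to be Markov.

## 5. No Conversion Is Minimal Against All Safe Competitors

One might hope to replace "$r$-safe" by "safe" in Theorem 3(c). We show that this is impossible even in the following two-step environment, which we call the *fork*.

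The start state $s^0$ has two actions, $\eta=\pm1$, with extrinsic reward $\rho\eta$. Both lead to $s^1$, whose single action ends the episode with reward $0$. We take $\gamma=1$, $\alpha_t=t^{-\omega}$ and uniformly random actions, so runs are almost surely regular. Episode $n$ consists of steps $2n-1$ and $2n$. Write $\eta_n$ for its first action and $b_n=\alpha_{2n-1}$.

**Lemma 2.** *In the fork, the following hold almost surely.*

*(a) If a potential $\Psi$ is safe, there are $\nu_i\to0$ such that, for all $j\ge i$,*

$$\Big|\sum_{n=i}^jb_n\eta_n\Psi_{2n}\Big|\le\nu_i\Big(1+\sum_{n=i}^jb_n\Big).$$

*(b) Let $\Psi_{2n-1}=0$ and $\Psi_{2n}=c+\sigma_n\eta_n$, where $c$ is a constant and $\sigma_n=\pm1$ is determined before $\eta_n$. With offsets $0$ at $s^0$ and $c$ at $s^1$, we have $\varepsilon_k\le\max|\sum b_n\sigma_n|+O(k^{-1/4})$. The maximum is over sums of consecutive episodes that begin in $E_k$.*

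*Proof.* (a) Let $\Delta_n=Q_{2n-1}(s^0,+1)-Q_{2n-1}(s^0,-1)$. Equation 2 gives

$$\Delta_{n+1}-\Delta_n=b_n\eta_n\Psi_{2n}-\tfrac12b_n(\Delta_n-2\rho)+b_n\eta_nJ_n,$$

where $J_n=Q_{2n-1}(s^1)-\Psi_{2n-1}-\frac12\sum_\eta Q_{2n-1}(s^0,\eta)$. The table is bounded because the rewards are. So $J_n$ is bounded and determined before $\eta_n$, and $\sum b_n\eta_nJ_n$ converges. Safety gives $\Delta_n\to2\rho$. Summing from $i$ to $j$ proves the claim.

(b) The two steps of episode $n$ contribute $b_n\sigma_n\eta_n\mathbf 1_{(s^0,\eta_n)}$ and $-\alpha_{2n}\sigma_n\eta_n\mathbf 1_{s^1}$ to $\sum d_t\hat G_t$. Charge both to the first step, which changes partial sums over $E_k$ by $O(t_k^{-\omega})$. Their conditional mean is $\frac12b_n\sigma_n(\mathbf 1_{(s^0,+1)}-\mathbf 1_{(s^0,-1)})$, and Lemma 1 bounds the remainder. ∎

A *conversion* is any online rule, possibly randomized, that produces a potential $\Psi$ from the debt and the history.

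**Theorem 5 (A Rate Is Necessary).** *Suppose a conversion is almost surely safe in the fork for every debt bounded by $1$. Then there is an IM whose PBIM debt $\Phi$ is itself almost surely safe, but for which, almost surely,*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}(\Phi_t-\Psi_t)^2\ge\frac1{16}.$$

*Proof.* Let the IM pay $\sigma_n\eta_n$ at the first step of episode $n$, so that $\Phi_{2n-1}=0$ and $\Phi_{2n}=\sigma_n\eta_n$. We choose the signs in blocks. In the first half of a block, $\sigma_n=+1$. This half ends with the first episode after which

$$\sum b_n\eta_n\Psi_{2n}\le\tfrac12\sum b_n,\tag{12}$$

where both sums are over the half so far. The second half has the same number of episodes, with $\sigma_n=-1$. Each sign depends only on earlier episodes.

By Lemma 2(a) and $\sum b_n=\infty$, every first half ends. Let $L_j$ be the sum of the $b_n$ over the first half of block $j$, and suppose this half begins at episode $i$. Let $L'$ be the same sum without its last term. Equation 12 did not hold earlier, so $L'/2\le\nu_i(1+L')$. Hence $L_j\to0$. A block beginning at episode $i$ therefore has $o(i)$ episodes, and $b_n$ is constant on it up to a factor $1+o(1)$.

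It follows that $\sum b_n\sigma_n$ is $o(L_j)$ over the whole of block $j$, and has size at most $L_j$ over any part of it. The step sizes in an epoch have bounded sum, so the maximum in Lemma 2(b) tends to zero. By Theorem 1(a), $\Phi$ is safe.

On a first half, $1-\eta_n\Psi_{2n}=\eta_n(\Phi_{2n}-\Psi_{2n})$. Equation 12 and the Cauchy–Schwarz inequality give

$$\sum b_n(\Phi_{2n}-\Psi_{2n})^2\ge L_j/4.$$

The mean squared alteration over these steps is thus at least $1/4-o(1)$. They make up one quarter of the steps of the block, and the last incomplete block has $o(T)$ steps. ∎

So even Corollary 3.1 fails, for every safe conversion, if its rate is removed.

## 6. A Worked Example

We now compute what BRM keeps in a case where GRM fails. Take the fork with $\rho=-1/4$, so that $\eta=-1$ is optimal and the true gap $Q^*(s^0,+1)-Q^*(s^0,-1)$ is $-1/2$. At the first step of episode $n$, let the IM pay

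$$F=2+\chi_n\eta_n+\tfrac12\eta_n,$$

where $\chi_n=\pm1$ changes sign every hundred episodes. The first term rewards progress. The second favors the two actions in turn, as a novelty bonus might. The third is a permanent distraction. We take $B=4$, and let $\Phi$ be the PBIM debt.

Let $\Psi^\circ_{2n-1}=0$ and $\Psi^\circ_{2n}=2+\chi_n\eta_n$. The partial sums of $\chi_n$ are bounded, so by Abel summation the maximum in Lemma 2(b) is $O(t_k^{-\omega})$. By Theorem 1(b), $\Psi^\circ$ is $r$-safe.

The PBIM reward exceeds that of $\Psi^\circ$ by $\eta_n/2$ at the first step and by $-\eta_n/2$ at the second. The second term averages out at $s^1$, and the first acts as an extrinsic reward. By Theorem 1(a), the gap learned under PBIM tends to $+1/2$.

For BRM, Equation 10 rearranges to

$$\sum_{t\le T}(\Psi_t-\Psi^\circ_t)^2\le\tfrac12\sum_{2n\le T}\eta_n(\Psi_{2n}-\Psi^\circ_{2n})+o(T).$$

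Both potentials are safe. Apply Lemma 2(a) on consecutive stretches with $1\le\sum b_n\le2$, on each of which $b_n$ is constant up to a factor $1+o(1)$. This shows that the right side is $o(T)$. So BRM converges to $\Psi^\circ$ in time-averaged mean square.

| Method | Limiting potential at $s^1$ | Learned gap | Mean squared alteration |
|---|---|---|---|
| PBIM | $2+\chi\eta+\eta/2$ | $+1/2$ (wrong action) | $0$ |
| Shaping annealed to zero | $0$ | $-1/2$ | $21/8$ |
| Nearest state potential | $2$ | $-1/2$ | $5/8$ |
| BRM | $2+\chi\eta$ | $-1/2$ | $1/8$ |

BRM removes the distraction and keeps the other two terms, including the one that no state potential can express.

## 7. Conclusion

GRM preserves the optimal policies of an environment, but it need not preserve the policy that a bootstrapping agent learns. We characterized when it does in deterministic layered environments. We then showed that an online correction gives both guarantees for every GRM reward, and that on regular runs its alteration is asymptotically no larger than that of any competitor converging at a prescribed rate.

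The results have limits. They are asymptotic, and we do not claim that BRM converges as fast as its competitors or that the retained signal speeds up exploration. Like GRM, BRM requires an IM that does not depend on the future. We have not treated experience replay or tested the method empirically.

## References

Bahrpeyma, F. (2026). A unified framework for dynamic reward shaping in reinforcement learning. arXiv:2608.08158.

Behboudian, P., Satsangi, Y., Taylor, M. E., Harutyunyan, A., & Bowling, M. (2022). Policy invariant explicit shaping: An efficient alternative to reward shaping. *Neural Computing and Applications, 34*.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Burda, Y., Edwards, H., Pathak, D., Storkey, A., Darrell, T., & Efros, A. A. (2019). Large-scale study of curiosity-driven learning. *ICLR*.

Devlin, S., & Kudenko, D. (2012). Dynamic potential-based reward shaping. *AAMAS*.

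Forbes, G. C., Gupta, N., Villalobos-Arias, L., Potts, C. M., Jhala, A., & Roberts, D. L. (2024a). Potential-based reward shaping for intrinsic motivation. *AAMAS*. arXiv:2402.07411.

Forbes, G. C., Villalobos-Arias, L., Wang, J., Jhala, A., & Roberts, D. L. (2024b). Potential-based intrinsic motivation: Preserving optimality with complex, non-Markovian shaping rewards. arXiv:2410.12197.

Forbes, G. C., Wang, J., Villalobos-Arias, L., Jhala, A., & Roberts, D. L. (2025). Action-dependent optimality-preserving reward shaping. *ICML*. arXiv:2505.12611.

Grześ, M. (2017). Reward shaping in episodic reinforcement learning. *AAMAS*.

Han, B., Ren, Z., Wu, Z., Zhou, Y., & Peng, J. (2022). Off-policy reinforcement learning with delayed rewards. *ICML*. arXiv:2106.11854.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

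Liakopoulos, N., Destounis, A., Paschos, G., Spyropoulos, T., & Mertikopoulos, P. (2019). Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*.

Lidayan, A., Dennis, M., & Russell, S. (2025). BAMDP shaping: A unified framework for intrinsic motivation and reward shaping. *ICLR*. arXiv:2409.05358.

Mannor, S., Tsitsiklis, J. N., & Yu, J. Y. (2009). Online learning with sample path constraints. *Journal of Machine Learning Research, 10*.

Neely, M. J. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*.

Singh, S. P., Jaakkola, T., & Jordan, M. I. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.

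Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning, 16*.

Wang, I.-J., Chong, E. K. P., & Kulkarni, S. R. (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Advances in Applied Probability, 28*(3), 784–801.

Wiewiora, E. (2003). Potential-based shaping and Q-value initialization are equivalent. *Journal of Artificial Intelligence Research, 19*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
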